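# MINIMUM-COST $b$-MATCHING ON GRAPHS WITH A SMALL VERTEX COVER: ONE FLOW PLUS NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a simple graph, not necessarily bipartite, with $m$ edges, integer data, and a vertex cover of $n_1$ vertices. We show that a minimum-cost capacitated $b$-matching of $G$ can be found with one minimum-cost flow computation and $O(m\log^7 m+n_1^{O(1)})$ further arithmetic operations, however large the data are. For polynomially bounded data, the total time is $\tilde O(m)+n_1^{O(1)}$. If the capacities are at most $U$, we solve the whole problem in $O(m\log^7 m+(n_1U)^{O(1)})$ operations for arbitrary costs. For weighted $f$-factors this bound is strongly polynomial. The algorithms are randomized: the bounds hold in expectation, and the answers are correct with high probability. The exponent of $n_1$ is a large constant. These results establish a strong form of a conjecture of Ahuja, Orlin, Stein, and Tarjan. The main idea is to follow a central path defined by a small random sample of vertices. Along this path, the edges are examined only polylogarithmically often on average.

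**Key words.** $b$-matching, $f$-factors, vertex cover, unbalanced networks, strongly polynomial algorithms, central path

**AMS subject classifications.** 90C27, 05C70, 68Q25, 68W20

## 1. Introduction.

Let $G=(V,E)$ be a simple graph with vertex demands $b(v)$, edge capacities $u(e)$, and edge costs $c(e)$. A *$b$-matching* is an integer vector $x$ with $0\le x\le u$ whose degree at each vertex $v$ is $b(v)$. We seek one of minimum cost. With unit capacities this is the weighted *$f$-factor* problem. Let $V_1$ be a vertex cover and let $V_2=V-V_1$. Write $n=|V|$, $n_1=|V_1|$, $m=|E|$, $U=\max u(e)$, and $C=\max|c(e)|$.

Ahuja, Orlin, Stein, and Tarjan [1] showed that many flow algorithms can be made to depend on $n_1$ in place of $n$, by pushing flow over two edges at a time. They closed by conjecturing that $b$-matching can also be solved faster when the vertex cover is small. All of their sequential bounds are at least $n_1m$, because a vertex of $V_2$ may be relabeled about $n_1$ times. We show that for $b$-matching this term can be avoided. In the bounds below, the large side costs little more than reading it.

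The earlier bounds are as follows. Gabow [13] finds a minimum-cost $f$-factor in $O(\min\{f(V),m\log n\}(m+n\log n))$ time. Duan, He, and Zhang [10] obtain $\tilde O(mn^{2/3}\log C)$ by scaling. Anstee [4] reduces $b$-matching to one minimum-cost flow and $O(n)$ augmenting path searches. Only $O(n_1)$ searches are in fact needed, which gives a weak form of the conjecture, again with an $n_1m$ term. Block-structured integer programming [9] takes almost linear time for fixed $n_1$, but its dependence on $n_1$ is exponential. For polynomially bounded data, minimum-cost flow now takes almost linear [7] and even nearly linear time [21]. A recent preprint [16] finds *unweighted* $f$-factors in almost linear time. We know of no comparable bound for the weighted nonbipartite problem.

We prove that one flow and $O(m\log^7m+n_1^{O(1)})$ further expected time suffice (Theorem 6.6). We also solve the whole problem in $O(m\log^7m+(n_1U)^{O(1)})$ expected time, independently of the costs (Theorem 7.2). To our knowledge, the second bound is new even for bipartite graphs. Both algorithms are correct with high probability. We make no attempt to reduce the exponents. The two bounds are nearly linear when $n_1$, respectively $n_1U$, is at most a small fixed power of $m$. Table 1.1 compares the results.

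| Problem | General graph | Known methods, small cover | This paper |
|---|---|---|---|
| $b$-matching, arbitrary data | flow $+\ nm$ | flow $+\ n_1m$ | flow $+\ m+n_1^{O(1)}$ |
| $b$-matching, polynomial data | $nm$ | $n_1m$ | $m+n_1^{O(1)}$ |
| $f$-factor, arbitrary costs | $f(V)\,m$ | $n_1^{O(1)}m$ | $m+n_1^{O(1)}$ |

TABLE 1.1. *Running times without logarithmic factors. Column 2 follows from* [4, 13, 21]. *Column 3 shows what routine adaptations give.*

The obstacle is the following. A path $i-w-j$ through $w\in V_2$ acts as an edge between two vertices of $V_1$. Finding the cheapest such path for every pair $i,j$ is a rectangular min-plus product, for which no nearly linear algorithm is known. We never compute this product. We propose a sequence of dual solutions and test each one. Every vertex of $V_2$ holds a certificate that its constraints are satisfied, and it is examined only when the certificate fails. We choose the sequence so that the certificates of a small random sample seldom fail. The sequence is short, so the same must then be true outside the sample.

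Several ingredients come from earlier work. Sampling constraints and adding violated ones is due to Clarkson [8]. Certificates kept in heaps come from kinetic data structures [5], and holding a random near-minimizer to avoid switching is familiar from online learning [15]. Slow movement of slacks along a central path underlies modern interior point methods such as [6]. The long, nearly straight parts of central paths were exploited in [2, 20]. The new elements are a certificate that remains sound while the blossoms change, and a barrier that keeps such certificates valid over an unbounded range of cost scales.

## 2. Preliminaries.

**2.1. Definitions.** All data are integers, $C\ge1$, and $G$ has no isolated vertices. If no cover is given, a maximal matching supplies one within a factor of two of the smallest. The *error* of an integer vector $0\le x\le u$ is $\sum_v|b(v)-\deg_x(v)|$. The vector is *extreme* if no such vector with the same degrees is cheaper.

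Time is the number of arithmetic operations and comparisons. All numbers that occur have polynomial length. *With high probability* means with probability $1-m^{-a}$ for any fixed $a$. Logarithms are natural. We absorb terms $(n_1\log m)^{O(1)}$ into $O(m+n_1^{O(1)})$ without comment.

**2.2. Degree Intervals.** Our results also cover constraints $l(v)\le\deg_x(v)\le b(v)$. We may assume that $l(v)\geq 0$ and that $b(v)$ is at most the total capacity at $v$. Let $B=n_1^2U$. Add a vertex $v_0$ of demand $b(V_2)-l(V_1)+2B$, and add the following edges at zero cost.

- Join each $w\in V_2$ to $v_0$ with capacity $b(w)-l(w)$.
- For $i\in V_1$, split $b(i)-l(i)$ into at most $\deg_G(i)$ parts $a\le U$. For each part, add a vertex of demand $a$, joined to $i$ and to $v_0$ with capacity $a$.
- Attach to $v_0$ a triangle with capacities $B$ and two new vertices of demand $B$.

Edges of the first two kinds give $v_0$ the degree $b(V_2)-l(V_1)+2x(E(V_1))$, and the triangle supplies the rest. The new instance has exact demands, $O(m)$ edges, a cover of size $n_1+3$, and capacities at most $B$.

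**2.3. Tree Vectors.** Let $X$ be a set of *nodes* with positive integer demands $h_i$. Assume that $\kappa=h(X)$ is even and that every $h_i<\kappa/2$. An *$h$-matching* is a nonnegative integer vector on the pairs of distinct nodes, with degrees $h$ and no capacities. It has $\kappa/2$ units. The assumption on $h$ ensures that every pair is used by some $h$-matching. For a vector $D$ on the pairs, let $\operatorname{val}(D)$ be the minimum of $D\cdot x$ over all $h$-matchings $x$. This function is concave and monotone.

A *tree vector* has the form
$$T_{ij}=y_i+y_j+\sum\{z_Z: Z\in\mathcal L,\ |Z\cap\{i,j\}|=1\},$$
where $\mathcal L$ is a laminar family and $z\ge0$. The sum is a distance in a tree. Hence any four distinct nodes satisfy
$$T_{ij}+T_{kl}\le\max\{T_{ik}+T_{jl},\ T_{il}+T_{jk}\}.\tag{2.1}$$

THEOREM 2.1 ([11]; see [13] and [18, Ch. 31]). *Given $D$, one can find in $\kappa^{O(1)}$ time an optimal $h$-matching and a tree vector $T\le D$ such that $h(Z)$ is odd for all $Z\in\mathcal L$ and $\sum h_iy_i+\sum z_Z=\operatorname{val}(D)$.*

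We call $T$ the *tree dual* of $D$. Every $h$-matching $x$ satisfies
$$T\cdot x=\operatorname{val}(D)+\sum_Z z_Z\,(x(\delta(Z))-1).\tag{2.2}$$
Each term of the sum is nonnegative by parity, so $\operatorname{val}(T)=\operatorname{val}(D)$.

**2.4. Linear and Convex Programming.** We use two further results, on small instances only.

THEOREM 2.2 ([12]). *Given a rational vector $r$ of dimension $d$ and an integer $\Gamma$, one can find in $(d\log\Gamma)^{O(1)}$ time an integer vector $\tilde r$ of $(d\log\Gamma)^{O(1)}$ bits such that $\lambda\cdot r$ and $\lambda\cdot\tilde r$ have the same sign for every integer vector $\lambda$ with $\|\lambda\|_1\le\Gamma$.*

THEOREM 2.3 ([14, §6.5 and §4.3]). *(a) Given a separation oracle for a bounded rational system of linear inequalities, one can find an optimal basis for a linear objective, or detect infeasibility. (b) Given a weak membership oracle for a convex body with known inner and outer balls, one can weakly optimize a linear function over the body. Both algorithms run in oracle-polynomial time.*

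## 3. Reduction to Hub Matching.

We first show that a flow computation brings us close to an optimal solution.

LEMMA 3.1 (cf. [4]). *One minimum-cost flow computation and $O(m)$ further time either prove infeasibility or yield an extreme vector whose error is at most $n_1$ and lies entirely on $V_1$.*

*Proof.* Form the bipartite *double* $G'$. It has two copies $v',v''$ of each vertex and two copies $v'w'',v''w'$ of each edge $vw$, with the original data. Finding an optimal $b$-matching of $G'$ is a minimum-cost flow problem. If $G'$ is infeasible, so is $G$. Otherwise, averaging the two copies of each edge gives a half-integral optimal solution $x^*$ of the linear relaxation for $G$.

The edges on which $x^*$ is fractional form a graph with even degrees. Each of its components contains a vertex of $V_1$. Start an Euler tour there, and alternately add and subtract $1/2$. Only the degree of the starting vertex can change, and by at most one. The result agrees with $x^*$ wherever $x^*$ is $0$ or $u$. It therefore satisfies complementary slackness with the same prices, and so it is extreme. □

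LEMMA 3.2. *Let $x^0$ be extreme with error at most $\Delta$. If a $b$-matching exists, some optimal one satisfies $\|x-x^0\|_1\le2n_1\Delta$.*

*Proof.* Choose an optimal $x$ nearest to $x^0$. Take $|x(e)-x^0(e)|$ signed copies of each edge, and at each vertex pair positive with negative copies as far as possible. This produces at most $\Delta/2$ open alternating trails, and possibly closed ones.

Suppose the copies contain a closed alternating trail of even length, with signed vector $\zeta$. Then $c\cdot\zeta\ge0$, because $x^0$ is extreme. So $x-\zeta$ is optimal and nearer to $x^0$, a contradiction. Hence all the trails are open. None visits a vertex three times, since two of the visits would be an even distance apart. Every edge meets $V_1$, so each trail has at most $4n_1$ edges. □

We now define the *hub matching problem*. We are given $X$ and $h$ as in Section 2.3, an integer *default cost* for each pair, and a set of *hubs*. A hub $w$ consists of disjoint sets $A_w,B_w\subseteq X$ and an integer $a_w(i)$ for each of their nodes. It *offers* each pair $ij$ with $i\in A_w$ and $j\in B_w$ at cost $a_w(i)+a_w(j)$, for any number of units. The cost $c_{ij}$ is the least of the default cost and all offers. We seek an optimal $h$-matching, together with the source of the cost of each pair it uses. Let $d_w=|A_w|+|B_w|$. The *size* of the problem is $\sum_wd_w$.

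Hubs have no capacities. We enforce the capacities of $G$ by color-coding [3].

LEMMA 3.3. *Let $x^0$ be extreme with error at most $\Delta\ge1$, all on $V_1$. Then an optimal $b$-matching, if one exists, can be found with high probability by solving $O(\log m)$ hub matching problems. Each has size at most $2m$, has $\kappa=(n_1\Delta)^{O(1)}$, and is built in $O(m+\kappa^2)$ time.*

*Proof.* We may assume that $b(V)$ is even. Let $L=2n_1\Delta$, and give each edge a random color from $\{1,\dots,L^2\}$.

For $i\in V_1$, create a node $i^+$ of demand $2L+b(i)-\deg_{x^0}(i)$ and a node $i^-$ of demand $2L$. For each $i\in V_1$, sign $s$, integer $1\le r\le L$, and color $\chi$, create a *gate* $g=(i,s,r,\chi)$ and a companion $g'$, both of demand $r$. The pairs $i^+i^-$, $gg'$, and $g'i^s$ have default cost zero. These demands satisfy the assumptions of Section 2.3.

Consider an edge $e$ and a sign $s$. Let $r=\min\{L,u(e)-x^0(e)\}$ if $s=+$, and $r=\min\{L,x^0(e)\}$ if $s=-$. If $r>0$, assign to $(e,s)$ the gate $(i,s,r,\text{color of }e)$ at each end $i\in V_1$ of $e$.

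- If both ends are in $V_1$, the pair formed by the two gates has default cost $s\,c(e)$.
- If $e=iw$ with $w\in V_2$, put the gate in $A_w$ when $s=+$ and in $B_w$ when $s=-$. Its value $a_w$ is $s\,c(e)$.

All other default costs are $3\kappa C$. An optimal solution avoids these large costs if it can.

Take a solution that avoids them. Read each unit between two gates as a signed unit change on the corresponding edge or two edges. Degrees in $V_2$ do not change. If $t$ such units meet a gate $g$, then $gg'$ carries $r-t$ units and $g'i^s$ carries $t$. The demands of $i^+$ and $i^-$ therefore force the degree of $i$ to become $b(i)$. All increases on one edge use a common gate, as do all decreases, so the capacities are respected. We obtain a $b$-matching whose cost is $c\cdot x^0$ plus the cost of the solution.

Conversely, the optimal vector of Lemma 3.2 differs from $x^0$ on at most $L$ edges. With probability at least $1/2$ they receive distinct colors, and the difference is then realized by a solution. We repeat $O(\log m)$ times and keep the best result. □

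From here through Theorem 6.4, $m$ denotes the size of the hub problem, and $C\geq1$ bounds the absolute values of all default costs and offers. A hub with $|A_w|\le1$ or $|B_w|\le1$ makes at most $d_w$ offers, so we merge it into the default costs. We assume $\kappa\le m$, since otherwise all costs can be computed directly.

## 4. Certificates.

In this section we show how to test whether a tree vector satisfies $T\le c$ without looking at every hub.

Fix a hub $w$. For distinct $i,j\in A_w\cup B_w$, let $\sigma(i,j)=a_w(i)+a_w(j)-D_{ij}$. The hub has two *families* of affine functions of $D$, which we call *forms*:
$$P_w=\{\sigma(i,j)\},\qquad Q_w=\{\sigma(i,i')+\sigma(j,j')\}.$$
Here $i\ne i'$ range over $A_w$, and $j\ne j'$ range over $B_w$. Each family has at most $\kappa^4$ forms. The hub is *violated* if $\min P_w<0$. By (2.1), at every tree vector,
$$\min Q_w\ge2\min P_w.\tag{4.1}$$

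A *certificate* is given by two *anchors*, $\alpha=\sigma(i_0,j_0)\in P_w$ and $\beta=\sigma(i_1,i_2)+\sigma(j_1,j_2)\in Q_w$. It consists of the following $O(d_w)$ inequalities, where $i\in A_w-\{i_0\}$ and $j\in B_w-\{j_0\}$:
$$\alpha\ge0,\qquad\beta\ge1.8\alpha,\qquad\sigma(i,j_0)\ge0.9\alpha,\qquad\sigma(i_0,j)\ge0.9\alpha,$$
$$\sigma(i,i_0)+\sigma(j_1,j_2)\ge0.9\beta,\qquad\sigma(i_1,i_2)+\sigma(j,j_0)\ge0.9\beta.$$
A form $f$ is *good* at $T$ if $0.9f(T)$ is at most the minimum of its family.

LEMMA 4.1. *Let $T$ be a tree vector. If a certificate holds at $T$, then the hub is not violated. If $\min P_w>0$ and both anchors are good, then the certificate holds.*

*Proof.* Suppose the certificate holds. It bounds $\sigma(i,j)$ directly when $i=i_0$ or $j=j_0$. Otherwise, adding the last two inequalities gives $\sigma(i,i_0)+\sigma(j,j_0)\ge0.8\beta\ge\alpha$. By (2.1),
$$\sigma(i,j)+\alpha\ge\min\{\sigma(i,j_0)+\sigma(i_0,j),\ \sigma(i,i_0)+\sigma(j,j_0)\}\ge\alpha.$$

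For the second claim, (4.1) gives $\beta\ge2\min P_w\ge1.8\alpha$. Each of the last four inequalities compares an anchor with a form of its own family. □

We choose anchors at random, with a strong bias toward small forms. Let $p=O(\log\kappa)$ be the least integer with $0.9^p\le1/(256\kappa^4)$. For a family $F$ with positive values $s=(s_f)$, define
$$M_F(s)=\Big(\sum_{f\in F}s_f^{-p}\Big)^{-1/p},\qquad\pi_f=(M_F(s)/s_f)^p.$$
Then $\pi$ is a probability distribution on $F$, and
$$\tfrac12\min s\le M_F(s)\le\min s,\qquad\pi_f\le(\min s/s_f)^p.\tag{4.2}$$

LEMMA 4.2. *After $\kappa^{O(1)}$ preprocessing of a tree vector, the following takes $O(d_w\log^2\kappa)$ expected time for any hub $w$. We compute $\min P_w$ and, if it is positive, draw an anchor from each family. Each form $f$ is drawn with probability at most $8\pi_f$.*

*Proof.* Represent $\mathcal L$ by a tree of maximum degree three with the nodes at its leaves, and tabulate nearest common ancestors and distances. Build the subtree spanned by $A_w\cup B_w$, suppressing vertices of degree two. Split it recursively at edges that divide the nodes in a bounded ratio. This partitions the pairs of $A_w\cup B_w$ into products $I\times J$ with $\sum(|I|+|J|)=O(d_w\log d_w)$.

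On each product, $\sigma(i,j)$ is a function of $i$ plus a function of $j$. We sort both sides. Consider the pairs of one kind: within $A_w$, within $B_w$, or between them. In $O(d_w\log d_w)$ time, a merge finds their minimum, counts those between two thresholds, or draws one of those uniformly.

Let $q_A$ and $q_B$ be the minima of $\sigma$ within $A_w$ and within $B_w$, and let $q=q_A+q_B=\min Q_w>0$. Give a pair in $A_w$ the class $\lfloor p(\sigma-q_A)/q\rfloor$, and treat $B_w$ likewise. Count the pairs in each class below $p$. Give a form with classes $r,r'<p$ the weight $(1+(r+r')/p)^{-p}$, and draw a form in proportion to its weight.

The weight of $f$ lies between $(q/f)^p$ and $e^2(q/f)^p$. The omitted forms have value at least $2q$, so their total $\pi$-mass is at most $1/256$. Thus $f$ is drawn with probability at most $e^2\pi_f/(1-1/256)<8\pi_f$. The family $P_w$ is handled in the same way with a single class index. □

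The left side minus the right side of a certificate inequality is a constant plus a linear function of $T$. The linear function involves at most six nodes, so there are only $O(\kappa^6)$ possibilities for it. For each one we keep a heap of the stored inequalities, ordered by their constants. The failed inequalities are then at the tops of the heaps.

Figure 4.1 gives the test. It is applied only to tree vectors that are at most the default costs. Initially no hub has a certificate.

```
procedure test(T)
begin
    use the heaps to delete every certificate that fails at T;
    for each hub w without a certificate do        {an examination of w}
    begin
        compute min P_w;
        if min P_w > 0 then
            draw anchors, and store their certificate if it holds at T
    end;
    if no examined hub is violated then accept
    else reject, returning the first minimizing pair e of the first
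         violated hub, and the least offer for e among the examined hubs
end
```
FIG. 4.1. *The procedure* test

By Lemma 4.1, every violated hub is examined. Hence *test* accepts exactly when $T\le c$. Otherwise it returns a pair $e$ with $c_e<T_e$, together with $c_e$. Its answer does not depend on the random anchors. Its cost is $\kappa^{O(1)}$ per call plus $O(d_w\log^2m)$ per examination of $w$, including heap operations.

## 5. The Central Path of a Sample.

We next construct tree vectors along which the distributions $\pi$ change slowly. Fix a nonempty set $S$ of hubs, and let $d(S)=\sum_{w\in S}d_w$. In this section, all families and forms are those of hubs in $S$. Each family $F$ of $w$ has weight $\omega_F=d_w/(2d(S))$. The weights sum to one, and each is at least $1/m$.

Let $c^S$ be the cost vector determined by the default costs and the hubs in $S$. An *estimate* is an integer vector $\hat c$ with $c\le\hat c\le c^S$. Fix an estimate. A vector $D$ is *feasible* if $D\le\hat c$ and all forms are nonnegative at $D$. By (4.1), every tree vector $T\le\hat c$ is feasible. The *gap* of $D$ is $g(D)=\operatorname{val}(\hat c)-\operatorname{val}(D)$.

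A pair $(s,g)$ with $s\ge0$ is *attainable* if some $D$ satisfies
$$D\le\hat c,\qquad f(D)\ge s_f\ \text{ for all forms }f,\qquad D\cdot x\ge\operatorname{val}(\hat c)-g\ \text{ for all $h$-matchings }x.\tag{5.1}$$
We identify a feasible $D$ with the pair consisting of its form values and its gap. For $\mu>0$, let
$$\Psi_\mu(s,g)=-g/\mu+\sum_F\omega_F\log M_F(s),$$
with value $-\infty$ if some $s_f=0$.

A *center* for $\mu$ is a feasible $D$ maximizing $\Psi_\mu$. Centers exist, because every pair is used by some $h$-matching and so $\|D\|_\infty\le\kappa C+g(D)$. A center also maximizes $\Psi_\mu$ over all attainable pairs. An *$\epsilon$-center* is a feasible vector, or an attainable pair, within $\epsilon$ of the maximum.

We measure movement by the Hellinger distance. Let $\phi_f=\sqrt{\pi_f}$. For positive $s,s'$, put
$$H_F=\sum_{f\in F}(\phi_f-\phi_f')^2\le2,\qquad\operatorname{dist}(s,s')^2=\sum_F\omega_FH_F,\qquad\tau_F=\frac{M_F(s')}{M_F(s)}.$$
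The function dist satisfies the triangle inequality.

**5.1. Total Movement.**

LEMMA 5.1. *Let $(s,g)$ be a center for $\mu$, and let $(s',g')$ be attainable with $s'>0$. Then $g\le\mu$ and*
$$\sum_F\omega_F\,\tau_F\,e^{H_F/p}\le1+(g'-g)/\mu.\tag{5.2}$$
*If $(s',g')$ is an $\epsilon$-center, then $\operatorname{dist}(s,s')\le\sqrt{p\epsilon}$. If also $\epsilon\le1/2$, then $g'<3\mu$.*

*Proof.* The attainable set is convex, and $\partial\log M_F/\partial s_f=\pi_f/s_f$. So first-order optimality gives, for every attainable pair,
$$\sum_F\omega_F\sum_{f\in F}\pi_f\,s_f'/s_f\le1+(g'-g)/\mu.$$
The pair $(0,0)$ is attained by the tree dual of $\hat c$, whence $g\le\mu$.

For $s'>0$ we have $s'_f/s_f=\tau_F(\pi_f/\pi_f')^{1/p}$. Also,
$$\sum_{f\in F}\pi_f\log(\pi_f/\pi'_f)\ge2\sum_{f\in F}\pi_f(1-\phi'_f/\phi_f)=H_F.$$
Jensen's inequality now gives (5.2).

Let $t=(g'-g)/\mu$. By (5.2) and $e^z\ge1+z$,
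$$\Psi_\mu(s,g)-\Psi_\mu(s',g')=t-\sum_F\omega_F\log\tau_F\ge\operatorname{dist}(s,s')^2/p.$$
By (5.2) and the concavity of the logarithm, the same difference is at least $t-\log(1+t)$. If it is at most $1/2$, then $t<2$. □

The next lemma says that each family has only one important scale. Let $\gamma_F$ be the maximum of $\min_{f\in F}f(D)$ over feasible $D$ of gap zero.

LEMMA 5.2. *A center for $\mu$ satisfies $(\gamma_F+\mu)/(4\kappa m)\le M_F\le2(\gamma_F+\mu)$ for every $F$.*

*Proof.* Let $D$ be the center and $g\le\mu$ its gap. Put $D^\circ_e=\min\{\hat c_e,D_e+g\}$. An $h$-matching either uses only pairs on which $D^\circ=\hat c$, or uses a pair that was raised by $g$. In both cases its cost under $D^\circ$ is at least $\operatorname{val}(\hat c)$. The tree dual of $D^\circ$ is therefore feasible with gap zero. Every form has value at least $f(D)-2g$ there. Hence $M_F\le\min_{f\in F}f(D)\le\gamma_F+2\mu$.

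For the lower bound, take a vector attaining $\gamma_F$ and subtract $2\mu/\kappa$ from every entry. The result $D'$ is feasible and has gap $\mu$. All its forms are positive, and $M_F(D')\ge(\gamma_F+\mu)/(2\kappa)$ by (4.2). Inequality (5.2) gives $\omega_F\tau_F\le2$, and the bound follows. □

LEMMA 5.3. *Let $D_0,D_1,\dots$ be centers for $\mu_0\ge\mu_1\ge\cdots$. Then*
$$\sum_t\operatorname{dist}(D_t,D_{t+1})^2=O(\log^2m).$$
*Moreover, if $\theta=\mu_{t+1}/\mu_t\ge1/4$, then $\operatorname{dist}(D_t,D_{t+1})\le\sqrt p\,(1-\theta)$.*

*Proof.* Steps with $\theta=1$ have length zero by Lemma 5.1. For any other step, apply (5.2) in both directions, multiply the second inequality by $\theta$, and add. The gaps cancel, leaving
$$\sum_F\omega_FZ_F\le0,\qquad\text{where }Z_F=(\tau_F+\theta/\tau_F)\,e^{H_F/p}-1-\theta.$$
Since $\tau_F+\theta/\tau_F\ge2\sqrt\theta$,
$$Z_F\ge2\sqrt\theta\,H_F/p-(1-\sqrt\theta)^2.\tag{5.3}$$
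This proves the second claim.

Applying $e^z\ge1+z$ to $\tau_Fe^{H_F/p}$ and to $e^{H_F/p}/\tau_F$ gives $Z_F\ge(1-\theta)\log\tau_F+H_F/p$. By symmetry, the same holds with $\theta/\tau_F$ in place of $\tau_F$. Also, (5.3) gives $Z_F\ge-(1-\theta)$, and $H_F/p\le1$. Thus $Z_F/(1-\theta)\ge H_F/p-\psi_F$, where
$$\psi_F=\min\{\log(1/\tau_F),\ \log(\tau_F/\theta),\ 2\}.$$
It follows that $\operatorname{dist}(D_t,D_{t+1})^2\le p\sum_F\omega_F\psi_F$.

We now sum $\psi_F$ over the steps for a fixed $F$.

- For steps with $\mu_{t+1}\ge\gamma_F$, use the second term. It telescopes to the change in $\log(M_F/\mu)$, which is at most $\log(16\kappa m)$ by Lemma 5.2.
- For steps with $\mu_t\le\gamma_F$, use the first term. It telescopes to the decrease in $\log M_F$, which obeys the same bound.
- At most one step remains, and it contributes at most 2.

The total is $O(p\log m)=O(\log^2m)$. □

**5.2. Long Steps.** Lemma 5.3 does not depend on the range of $\mu$. To traverse that range in a number of steps independent of $C$, we must skip the parts where nothing happens. From now on, let
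$$\eta=1/\kappa,\qquad\epsilon=\eta^2/p,\qquad\Gamma=\kappa^{\kappa^2},\qquad K=\Gamma^3/\epsilon^2.$$
System (5.1) has fewer than $\kappa^2/2$ variables, and its rows are integral with $\ell_1$-norm at most $\kappa$. By Cramer's rule, every minimal linear dependence among its rows can be scaled to an integer vector of $\ell_1$-norm at most $\Gamma$.

Let $T$ be the tree dual of $\hat c$. Let $\Lambda$ be the set of positive numbers among the $\hat c_e-T_e$, the $f(T)$, and the $z_Z$.

LEMMA 5.4. *Let $\mu'<\mu$. If $[\mu'/K,K\mu]$ contains no member of $\Lambda$, then the centers for $\mu$ and $\mu'$ are at distance at most $8\eta$.*

*Proof.* Write (5.1) in the variables $D-T$, use (2.2), and apply Farkas' lemma. The attainable set is then described by $s\ge0$ and finitely many inequalities
$$\sum_f\lambda_fs_f\le\lambda_0g+r.\tag{5.4}$$
The $\lambda$'s are nonnegative integers with sum at most $\Gamma$. The number $r$ is a nonnegative integer combination of members of $\Lambda$, with coefficient sum at most $\kappa^2\Gamma\le\Gamma^2$. We have $\lambda_0\ge1$, because the rows for pairs and forms all bound $D$ from above and cannot cancel one another.

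By hypothesis, each inequality (5.4) is either *low*, with $r\le\epsilon\mu'$, or *high*, with $r\ge K\mu$. Call a form *low* if it occurs in a low inequality, and *high* otherwise. Let $W$ be the total weight of the families that contain a low form.

Take any $\nu,\nu'\in[\mu',\mu]$ and put $\theta=\nu'/\nu$. Let $(s,g)$ be a center for $\nu$. Since $g\le\nu$, every low form has $s_f\le2\Gamma\nu$. Define $g'=\theta g+\epsilon\nu'$ and
$$s'_f=\theta s_f\quad(f\text{ low}),\qquad s'_f=(1-\epsilon)s_f+\frac{\epsilon K\mu}{2\Gamma}\quad(f\text{ high}).$$
This pair is attainable. The left side of a low inequality is at most $\theta(\lambda_0g+r)\le\lambda_0g'$. The left side of a high one is at most
$$2\Gamma^2\mu+(1-\epsilon)(\Gamma\mu+r)+\epsilon K\mu/2\le r.$$

In $s'$, every high value is at least $\epsilon K/(4\Gamma^2)\ge\kappa^4/\epsilon$ times every low value. Consider a family containing a low form. Its high forms have total $\pi'$-mass at most $\epsilon$, and so $M_F(s')\ge(1-\epsilon)\theta M_F(s)$. In every other family, $M_F(s')\ge(1-\epsilon)M_F(s)$. Writing $\Psi^*_\nu$ for the maximum of $\Psi_\nu$, we obtain
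$$\Psi_{\nu'}(s',g')\ge\Psi^*_\nu+W\log\theta-3\epsilon.$$
Exchanging $\nu$ and $\nu'$ gives $\Psi^*_\nu\ge\Psi^*_{\nu'}-W\log\theta-3\epsilon$. Hence $(s',g')$ is a $6\epsilon$-center for $\nu'$.

Apply this twice with $\nu=\mu$, once for $\nu'=\mu$ and once for $\nu'=\mu'$. The two results agree on families without low forms. On any other family, both vectors $\phi$ are within $\sqrt{2\epsilon}$ of the vector computed from the low forms alone, which is the same for both. By Lemma 5.1, the two centers are at distance at most $2\sqrt{6p\epsilon}+2\sqrt{2\epsilon}\le8\eta$. □

COROLLARY 5.5. *Given $\mu>1/4$, one can compute in $(\kappa|S|)^{O(1)}$ time a decreasing* grid *of values from $\mu$ to $1/4$ in which consecutive values have centers at distance at most $8\eta$.*

*Proof.* For each $\lambda\in\Lambda$, take a geometric progression of ratio $1-\epsilon$ that spans $[\lambda/(2K),2K\lambda]$. Keep the terms in $[1/4,\mu]$ and add the two endpoints. Two consecutive values either have ratio at least $1-\epsilon$, so that Lemma 5.3 applies, or satisfy the hypothesis of Lemma 5.4. □

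**5.3. Computing Centers.**

LEMMA 5.6. *For $\mu\ge1/4$, a tree vector that is an $\epsilon$-center can be computed deterministically in $(\kappa|S|)^{O(1)}$ time.*

*Proof.* We first show how to optimize a form over (5.1), for given $s$ and $g$. The system is bounded, and its right-hand sides take only polynomially many values. Feasibility of a basis depends only on the signs of integer combinations of these values with $\ell_1$-norm at most $\Gamma$. Dual feasibility does not depend on them at all. Replace the values by those of Theorem 2.2, and apply Theorem 2.3(a), using Theorem 2.1 for separation. The resulting basis is optimal for the original system. In particular, we can test attainability and find a witness $D$.

Let $J$ be the number of forms. Compute the maximum $\hat s_f>0$ of each form over the feasible vectors of gap at most $\mu$. Use the coordinates $\xi_f=s_f/\hat s_f$ and $t=g/\mu$, and consider the attainable pairs with $t\le2$. They form a convex set. It lies in $[0,2]^{J+1}$, since halving an attainable pair leaves it attainable. It contains $[0,1/J]^J\times[1,2]$, as we see by averaging the $J$ maximizers.

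Impose the additional constraints $\xi_f\ge\epsilon/(20J)$. Mixing a center with the point $(1/J,\dots,1/J,1)$ shows that this lowers the maximum by less than $\epsilon/4$. On the restricted set, $\Psi_\mu$ is concave and its partial derivatives are at most $20J/\epsilon$ in absolute value. Up to an additive constant, it can be evaluated to any polynomial number of bits, by dividing the $\hat s_f$ of each family by their minimum.

Apply Theorem 2.3(b) to the truncated region under the graph of $\Psi_\mu$, and move the result slightly toward the center of the inner ball. We obtain an attainable $\epsilon/2$-center. Find a witness $D$ and replace it by its tree dual. This preserves the gap and does not decrease any form.

Finally, round $y$ and $z$ down to multiples of $\epsilon/(24\kappa)$. No form decreases, and the gap grows by at most $\epsilon/8\le\epsilon\mu/2$. □

The final rounding ensures that the heaps and sorts of Section 4 handle only numbers of $O(\log(mC))$ bits.

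## 6. The Hub Matching Algorithm.

The algorithm appears in Figure 6.1. The sampling rate $\rho$ will be fixed in Lemma 6.3. If $S$ is empty, we compute $c$ directly. All $\epsilon$-centers come from Lemma 5.6, and distances are evaluated to within $\eta$.

```
algorithm hub matching
begin
    put each hub in S independently with probability ρ;
    ĉ = c^S;  μ = κC/ε;
    let D be an ε-center for μ, with 2C subtracted from every entry;
    while μ > 1/4 do
    begin
        compute the grid for ĉ and μ, and an ε-center for each grid value;
        let μ' be the largest grid value below μ whose ε-center is at
            distance at least 10η from D, or 1/4 if there is none;
        let D' be the ε-center for μ';
        if test(D') accepts then μ = μ' and D = D'
        else ĉ(e) = c(e) for the pair e returned
    end;
    return an optimal h-matching for ĉ
end
```
FIG. 6.1. *Algorithm* hub matching

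Although the grid grows with $|S|$, the number of tests does not. This is what will let us pass from the sample to all hubs.

LEMMA 6.1. *For every nonempty $S$, the algorithm is correct and makes at most $N=\Theta(\kappa^2\log^2m)$ tests. Along any subsequence of the tested vectors, the squared distances between consecutive vectors sum to $O(\log^2m)$.*

*Proof.* We claim that at all times $D\le c$ and $D$ is a $2\epsilon$-center for $\mu$. Initially, the subtraction ensures $D\le c$, increases the forms, and adds $\kappa C=\epsilon\mu$ to the gap. An accepted vector satisfies the claim by construction. Lowering the estimate shrinks the feasible set and changes the objective by a constant, so it preserves the claim. For the same reason, $D$ is a $2\epsilon$-center for the estimate $c$ itself. Call the centers for $c$ the *true centers*. By Lemma 5.1, $D$ is within $2\eta$ of both the true center and the center for $\hat c$.

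The center for the grid value preceding $\mu'$ is within $12\eta$ of $D$. Corollary 5.5 then gives $\operatorname{dist}(D,D')\le21\eta$. Thus every tested vector is within $23\eta$ of the true center for the current $\mu$.

Each rejection corrects one entry of $\hat c$ permanently, so there are at most $\kappa^2$ rejections. Each acceptance but the last has $\operatorname{dist}(D,D')\ge9\eta$, and so moves the true center by at least $6\eta$. By Lemma 5.3, there are $O(\eta^{-2}\log^2m)$ acceptances. Lemma 5.3 and the triangle inequality bound the sum for any subsequence by $O(\log^2m+N\eta^2)=O(\log^2m)$.

At termination, Lemma 5.1 gives $g(D)<3/4$. Hence $\operatorname{val}(\hat c)<\operatorname{val}(D)+1\le\operatorname{val}(c)+1$. Both $\operatorname{val}(\hat c)$ and $\operatorname{val}(c)$ are integers and $c\le\hat c$, so the matching returned is optimal for $c$. The source of each entry of $\hat c$ is known. □

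Once $S$ is chosen, the sequence of tested vectors is fixed, because the answers of *test* do not depend on the anchors. Let $Y_w$ be $d_w$ times the expected number of examinations of $w$ on this sequence.

LEMMA 6.2. *For every nonempty $S$, we have $\sum_{w\in S}Y_w=O(d(S)\log^4m)$.*

*Proof.* Fix $w\in S$. Its forms are positive at every tested vector. For an interval $I$ of test times, let
$$v_w(I)=\sum_{f\in P_w\cup Q_w}\ \max_{t_0<t_1<\cdots\text{ in }I}\ \sum_l\big(\phi_f(t_{l+1})-\phi_f(t_l)\big)^2.$$
This function is superadditive over intervals that share only endpoints. Let $v_w$ be its value on the whole sequence.

Suppose $w$ is examined at time $t$. Let $t'$ be the first time with $v_w([t,t'])>1/128$, or infinity if there is none. Call the examination *lucky* if both anchors are good at all times in $[t,t')$. By Lemma 4.1, the next examination then occurs no earlier than $t'$.

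By (4.2), a form that is not good has $\pi_f<0.9^p$. So a form that fails to be good at some time in $[t,t')$ is of one of two kinds.

- It has $\pi_f(t)\le4\cdot0.9^p$. Such forms have total $\pi(t)$-mass at most $8\kappa^4\cdot0.9^p\le1/32$.
- Its value $\phi_f$ falls to at most $\phi_f(t)/2$ before time $t'$. It then contributes at least $\pi_f(t)/4$ to $v_w([t,t'))$. These forms also have total mass at most $1/32$.

By Lemma 4.2, each examination is lucky with probability at least $1/2$, whatever happened earlier. By superadditivity, there are at most $128v_w+1$ lucky examinations. Hence $Y_w\le d_w(256v_w+2)$.

We bound $v_w$ by the dyadic argument of Rademacher and Menshov. Every interval is a union of $O(\log N)$ dyadic intervals, and nonoverlapping intervals use different ones. The Cauchy–Schwarz inequality gives
$$\sum_{w\in S}d_wv_w\le O(d(S)\log N)\sum_{[t,t']\text{ dyadic}}\operatorname{dist}(D_t,D_{t'})^2,$$
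where $D_t$ is the vector tested at time $t$. By Lemma 6.1, the dyadic intervals of any one length contribute $O(\log^2m)$ to the last sum. There are $O(\log N)=O(\log m)$ lengths. □

LEMMA 6.3. *Let $\rho=\min\{1,a\kappa^3N^2(\log m)/m\}$ for a sufficiently large constant $a$. With probability at least $1-m^{-N}$, we have $0<d(S)\le2\rho m$, and the sum of $Y_w$ over all hubs is $O(m\log^4m)$.*

*Proof.* The case $\rho=1$ is Lemma 6.2, so let $\rho<1$. The behavior of *test* at a hub, including the distribution of the anchors, is determined by the signs of $\kappa^{O(1)}$ fixed affine functions of the tested vector. These are the forms, the differences of two values $\sigma$, the possible class boundaries in Lemma 4.2, and the inequalities of all possible certificates.

Over all hubs we have $m^{O(1)}$ hyperplanes in fewer than $\kappa^2$ dimensions. They admit $m^{O(\kappa^2)}$ sign patterns. Hence there are $m^{O(\kappa^2N)}$ nonempty sequences of at most $N$ patterns of tree vectors.

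Each such sequence determines numbers $Y_w\in[d_w,\kappa N]$ without reference to $S$. For a fixed sequence, the Chernoff bound gives
$$\Pr\Big[\sum_{w\in S}Y_w<\frac\rho2\sum_wY_w\Big]\le\exp\Big(-\frac{\rho m}{8\kappa N}\Big).$$
Similarly, $\Pr[d(S)>2\rho m]\le\exp(-\rho m/(3\kappa))$. By a union bound, with the stated probability none of these events occurs. In particular $S$ is nonempty, and the sequence produced by the algorithm satisfies $\sum_wY_w\le(2/\rho)\sum_{w\in S}Y_w$. Now apply Lemma 6.2. □

THEOREM 6.4. *The hub matching problem can be solved exactly in $O(m\log^6m+\kappa^{O(1)})$ expected time.*

*Proof.* On the event of Lemma 6.3, the examinations take $O(m\log^6m)$ expected time. Since $|S|=(\kappa\log m)^{O(1)}$, everything else takes $O(m)+(\kappa\log m)^{O(1)}$ time. Outside that event the time is still polynomial in $m$, so it contributes $O(1)$ to the expectation. □

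We return to the graph $G$, with $m=|E|$. Lemma 3.3 and Theorem 6.4 give the following.

COROLLARY 6.5. *Given an extreme vector with error at most $\Delta\ge1$, all on $V_1$, the minimum-cost $b$-matching problem can be solved with high probability in $O(m\log^7m+(n_1\Delta)^{O(1)})$ expected time.*

Combining this with Lemma 3.1 yields our main result.

THEOREM 6.6. *On a simple graph with integer data and a vertex cover of size $n_1$, the minimum-cost capacitated $b$-matching problem can be solved with high probability by one minimum-cost flow computation on $2m$ edges and $O(m\log^7m+n_1^{O(1)})$ further expected time.*

Wice [21, Theorem 2.1] solves minimum-cost flow in $O((n+m)\log^{O(1)}(n+W))$ expected time when all data are integers of magnitude at most $W$. We may assume that the demands are at most $mU$.

COROLLARY 6.7. *The same problem can be solved with high probability in $O(m\log^{O(1)}(mUC)+n_1^{O(1)})$ expected time.*

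Using [7] instead gives $m^{1+o(1)}+n_1^{O(1)}$ time for polynomially bounded data.

## 7. Bounded Capacities.

The flow computation is the only step of Theorem 6.6 whose time may depend on $C$. We now replace it when the capacities are small. By Corollary 6.5, it suffices to find an extreme vector with small error in the double $G'$. We do so by sampling and by heaps of two-edge paths, devices used for the uncapacitated transportation problem by Tokuyama and Nakano [19].

Consider a feasible bipartite instance with a cover $V_1$ of size $k$. The cover may meet both sides. We assume $U\le m$, since otherwise Orlin's algorithm [17] takes $U^{O(1)}$ time. In this section, $\|\cdot\|$ is the $\ell_1$-norm.

Number the vertices of $V_1$ and of $V_2$. Multiply all costs by an integer greater than $2mUkn$, and add $i\cdot w$ to the cost of each edge $iw$ with $w\in V_2$. A solution that is optimal for the new costs is optimal for the old ones.

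Given prices $y$ on $V_1$, call $w\in V_2$ *tied* if two of its edges have the same value of $c(iw)-y_i$. By the perturbation, each pair $i,j$ causes a tie at no more than one vertex. So at most $k^2$ vertices are tied.

The *response* $r_w(y)\in\{0,\dots,U\}^k$ places $b(w)$ units on the edges of $w$, filling them in increasing order of $c(iw)-y_i$ and breaking ties by index. Define $x(y)$ by taking all responses and saturating exactly those edges $ij$ inside $V_1$ with $c(ij)<y_i+y_j$. This vector minimizes $c\cdot x-\sum_iy_i\deg_x(i)$ subject to the demands on $V_2$, so it is extreme. Its error is at most $\|\operatorname{ex}(y)\|+k^2U$, where
$$\operatorname{ex}(y)=b|_{V_1}-\sum_wr_w(y).$$

LEMMA 7.1. *Given $y$, in $O((m+k^4)\log m)$ expected time one can find prices $y'$ that with high probability satisfy*
$$\|\operatorname{ex}(y')\|\le\tfrac12\|\operatorname{ex}(y)\|+O(k^6U^2\log m).$$

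*Proof.* Let $\Delta=\|\operatorname{ex}(y)\|\le3mU$ and $R=k^3U$. Put each vertex of $V_2$ in a sample $S$ with probability $1/R$. Let $t$ be the integer vector nearest to $\operatorname{ex}(y)/R$.

On the edges at $S$, start from the responses to $y$. We try to change the degrees on $V_1$ by $t$ while preserving those on $S$. Since the graph is bipartite, this is a flow problem with excesses and deficits on $V_1$. While some excess can reach some deficit, send one unit between them along a shortest residual path, choosing one with the fewest edges.

There are at most $\|t\|/2$ augmentations. Each follows a simple path of at most $2k$ edges, and no negative cycle arises. Let $z_w$ be the final change at $w\in S$. By the max-flow min-cut theorem, $\|t-\sum_Sz_w\|$ is as small as for any change that respects the capacities and the degrees on $S$. Shortest path distances in the final residual network give prices $y'$ under which every sampled vertex has a cheapest placement. Thus $z_w=r_w(y')-r_w(y)$ unless $w$ is tied under $y'$.

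To implement this, keep for each ordered pair in $V_1$ a heap of its two-edge residual paths. Building the heaps takes $O((km/R)\log m)$ expected time. An augmentation needs a Bellman–Ford computation on $k$ vertices and $O(k^3)$ heap updates. Since $\|t\|\le\Delta/R+k$, the time bound follows.

Write $\mathcal E$ for any quantity that is $O(k^6U^2\log m)$. Fix vectors $\zeta_w\in[-U,U]^k$ for $w\in V_2$, and let $\Sigma=\sum_w\|\zeta_w\|$. Bernstein's inequality, applied to each coordinate, shows that with probability $1-m^{-ak}$, for any fixed $a$,
$$\Big\|R\sum_{w\in S}\zeta_w-\sum_w\zeta_w\Big\|\le\frac{\Sigma}{8k}+\mathcal E,\qquad\Sigma\le2R\sum_{w\in S}\|\zeta_w\|+\mathcal E.\tag{7.1}$$
The responses are determined by the signs of at most $mk$ affine functions of $k$ prices. So there are only $m^{O(k)}$ collections $\zeta_w=r_w(y'')-r_w(y)$ as $y''$ varies, and with high probability (7.1) holds for all of them.

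We also require (7.1) for one more collection, the changes from $x(y)$ to the solution given by Lemma 3.2. For that collection, $\Sigma\le2k\Delta+\mathcal E$, and $\sum_w\zeta_w$ is within $k^2U$ of $\operatorname{ex}(y)$. Its restriction to $S$ is a candidate for the sampled problem. Therefore
$$\Big\|R\sum_{w\in S}z_w-\operatorname{ex}(y)\Big\|\le\Delta/4+\mathcal E.$$

Now take $\zeta_w=r_w(y')-r_w(y)$. On $S$, this collection differs from $z$ by at most $k^3U$ in total. Since $\sum_S\|z_w\|\le k\|t\|$, the second part of (7.1) gives $\Sigma\le2k\Delta+\mathcal E$. The first part then gives
$$\|\operatorname{ex}(y')\|=\Big\|\operatorname{ex}(y)-\sum_w\zeta_w\Big\|\le\Delta/2+\mathcal E.\qquad\square$$

THEOREM 7.2. *On a simple graph with integer data, capacities at most $U$, and a vertex cover of size $n_1$, the minimum-cost $b$-matching problem can be solved with high probability in $O(m\log^7m+(n_1U)^{O(1)})$ expected time. In particular, the weighted $f$-factor problem takes $O(m\log^7m+n_1^{O(1)})$ expected time, independently of the costs.*

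*Proof.* The double $G'$ has a cover of size $k=2n_1$. Starting from $y=0$, apply Lemma 7.1 $O(\log m)$ times. If $G'$ is feasible, then with high probability $x(y)$ has error $O(k^6U^2\log m)$. We report infeasibility if some demand exceeds the total capacity at its vertex, or if the final error exceeds this bound. Otherwise Corollary 6.5 solves the problem on $G'$. This replaces the flow computation in Theorem 6.6. □

## 8. Summary and Conclusions.

On a graph with a small vertex cover, an optimal $b$-matching costs only nearly linear time beyond one minimum-cost flow. When the capacities are also small, the flow fits within the same bound, for arbitrary costs. The two-edge push of [1] removes $V_2$ from the count of nonsaturating pushes but still pays $n_1m$ for relabeling. Certificates avoid the corresponding cost here. Their analysis uses two properties of matching duals: the four-point condition (2.1), and the fact that each family has a single important scale (Lemma 5.2).

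Three questions remain open.

- We do not obtain a strongly polynomial bound of $\tilde O(m)+n_1^{O(1)}$ for unrestricted capacities. By Theorem 6.6, this is now a question about bipartite flow alone.
- Our exponent of $n_1$ is far too large for practical use, mainly because of the ellipsoid method and the union bound of Lemma 6.3. A combinatorial way to follow the path would be valuable.
- We do not know whether randomization is necessary.
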